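# Reachability bounds from bounded-parameter Markov decision processes can be made tight exactly for backward-flat systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability probabilities of continuous stochastic systems are often certified by partitioning the state space and solving a Bounded-parameter Markov Decision Process (BMDP). The resulting bounds are sound, but when the noise has fewer dimensions than the state they need not converge under refinement. This paper determines when a suitable partition can make them arbitrarily tight. For accessible analytic systems with noisy inputs and a communicating region, this is possible for every terminating task if and only if the system is backward flat, a rank condition from nonlinear control. For backward-flat systems, one sequence of partitions works for all tasks and all noise densities. For the other systems, we prove an obstruction that applies to measurable cells of any shape. In particular, for a robot taking unit steps in random directions, no sequence of finite partitions recovers the probability of leaving the unit disc on its right side.

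*Keywords:* Reachability analysis; Markov decision processes; Abstraction; Flatness

## 1. Introduction

A stochastic system with continuous states is usually verified through a finite model. The state space is divided into cells, and the probability of moving between two cells is enclosed in an interval that covers every starting point in the first cell. The result is a BMDP, also called an interval MDP [1,2]. Wu and Koutsoukos [3] developed value iteration for undiscounted reachability in this model, motivated in part by a robot with continuous dynamics [4]. The approach has since become a standard method of verification and synthesis [5,6].

The method returns an interval containing the true probability, and one refines the partition in the hope that the interval will shrink. When the next state has a Lipschitz density, standard discretization estimates justify this [5,7]. However, mechanical systems usually have fewer noisy inputs than state variables. The next state then lies on a curve or surface, and nearby starting points can lead to entirely different cells. If the bounds fail to converge, one needs to know whether a better partition exists.

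This paper answers that question for analytic systems in which the actions determine the distribution of the inputs. The model is described in Section 2 and the relevant condition, backward flatness, in Section 3. Section 4 shows that the condition is sufficient and, under a communication assumption, necessary. Necessity is the main result, since it requires excluding all partitions, including those with thin, disconnected or fractal cells of widely varying sizes. Section 5 applies the results to linear systems and to two robot models.

The closest earlier work is by Gracia and Lahijanian [9], with a data-driven extension in [10]. They prove convergence for the richer class of set-valued MDP abstractions. They also exhibit a system for which a particular interval construction gives trivial bounds despite refinement. Our results characterize the systems themselves, and allow any partition and the narrowest sound intervals. Degenerate noise is also studied in [8], using Markov chain approximations with separate error bounds. The homogeneous partitions of Section 4 are an averaged, total-variation version of the approximately homogeneous partitions in [2].

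Flatness has been used before as a sufficient condition for finite bisimulations of deterministic systems [11,12], and the grid we use for linear systems comes from [11]. The rank test in Section 3 is the test of Kolar, Diwold and Schöberl [13] with time reversed, as in [14,15]. Our necessity proof exploits a limitation of couplings that cannot anticipate future noise. Other limitations of this kind are known for degenerate diffusions [16].

## 2. Bounded-parameter abstractions of continuous systems

We consider a system

$$X_{t+1}=f(X_t,v_t),\qquad X_t\in\mathbb R^n,\quad v_t\in U,\tag{1}$$

where $U\subseteq\mathbb R^m$ is open and connected. There is a finite set $\mathcal A$ of actions. Under action $\alpha$, the input $v_t$ is drawn afresh from a density $\rho_\alpha$ that is continuous and positive on $U$. An example is a commanded input plus Gaussian actuator noise. With one action, (1) is a Markov chain. The terms *null*, *conull* and *almost every* (a.e.) refer to Lebesgue measure.

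**Assumption 1.** (a) The map $f$ is real analytic. (b) The map $(x,v)\mapsto(x,f(x,v))$ is injective on a conull Borel set. (c) For some $r$, the derivative of $X_r$ with respect to $(v_0,\dots,v_{r-1})$ has rank $n$ at some point.

Part (b) excludes redundant inputs, and part (c) is accessibility. An analytic matrix on a connected domain has its maximal rank on an open conull set. Submersions preserve absolute continuity, so (a) and (c) have two consequences.

- **(N1)** The preimage under $f$ of a null set is null.
- **(N2)** Under a fixed action, for a.e. initial state, $X_t$ has a density for every $t\ge r$.

A *task* is a pair of nonnegative Borel functions $a,b$ on $\mathbb R^n$, continuous at a.e. point, with $s=1-a-b\ge0$. At state $x$ the run succeeds with probability $a(x)$, fails with probability $b(x)$, and otherwise takes a step of (1). In a *reach-avoid* task, $a$ and $b$ are the indicators of a target $\mathcal T$ and an obstacle $\mathcal O$. Define

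$$K_\alpha g(x)=\int_U g(f(x,v))\rho_\alpha(v)\,dv,\qquad VI(g)=a+s\max_{\alpha}K_\alpha g,$$

and write $K_\alpha(x,C)=K_\alpha 1_C(x)$. The maximum probability of success is $V=\lim_t VI^t(0)$, and it satisfies $V=VI(V)$ [17]. A task is *terminating* if also $VI^t(1)\to V$ a.e. This holds whenever the maximum probability of running for $t$ steps tends to zero.

By a *partition* we mean a finite Borel partition $\mathcal P$ of $\mathbb R^n$, and $[x]$ denotes the cell of $x$. The associated BMDP has states $\mathcal Q=\mathcal P\cup\{\top,\bot\}$, where $\top$ and $\bot$ are absorbing. Put

$$F_{x,\top}(\alpha)=a(x),\qquad F_{x,\bot}(\alpha)=b(x),\qquad F_{x,C}(\alpha)=s(x)K_\alpha(x,C)\quad(C\in\mathcal P).$$

The transition interval from a cell $B$ to $C\in\mathcal Q$ is

$$[\underline F_{B,C}(\alpha),\overline F_{B,C}(\alpha)]=\Big[\inf_{x\in B}F_{x,C}(\alpha),\ \sup_{x\in B}F_{x,C}(\alpha)\Big].$$

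Let $\mathcal F_B(\alpha)$ be the set of probability vectors within these intervals. For $W:\mathcal Q\to[0,1]$ with $W(\top)=1$ and $W(\bot)=0$, define

$$\underline{IVI}(W)(B)=\max_\alpha\min_{q\in\mathcal F_B(\alpha)}q\cdot W,\qquad \overline{IVI}(W)(B)=\max_\alpha\max_{q\in\mathcal F_B(\alpha)}q\cdot W.$$

Both operators are monotone and continuous. Their iterates from zero therefore increase to fixed points $\underline V_{\mathcal P}$ and $\overline V_{\mathcal P}$, the pessimistic lower and optimistic upper values of [1,3]. We regard these as functions on $\mathbb R^n$. Induction over the iterates gives

$$\underline V_{\mathcal P}\le V\le\overline V_{\mathcal P}.\tag{2}$$

Wider transition intervals can only loosen (2). Our negative results thus apply to every sound choice of intervals on $\mathcal P$.

## 3. Backward flatness

Let $f_x$ and $f_v$ be the partial derivatives of $f$. Set $D_0(x)=\{0\}$, and let $D_{j+1}(x)$ be the space of vectors $\delta$ such that

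$$f_x(x,v)\,\delta\in D_j(f(x,v))+\operatorname{Im}f_v(x,v)\tag{3}$$

for a.e. $v$. Informally, $D_j$ contains the infinitesimal state errors that can be cancelled in $j$ steps by adjusting each input without knowing the later inputs. All proofs are given in Appendix A.

**Lemma 1.** *Suppose Assumption 1 holds. After modification on a null set, $D_0\subseteq\dots\subseteq D_n=D_{n+1}$ are analytic involutive distributions of constant dimensions on an open conull set. For a.e. $x$ and every $\delta\notin D_{j+1}(x)$, inclusion (3) fails for a.e. $v$.*

We call the system *backward flat* if $D_n(x)=\mathbb R^n$ for a.e. $x$. The proof of Lemma 1 computes the $D_j$ from minors of Jacobian matrices.

The sequence $D_j$ is the sequence $\Delta_j$ of [13] with the maps $(x,v)\mapsto x$ and $(x,v)\mapsto f(x,v)$ interchanged. Near an equilibrium at which the ranks are constant, our condition is therefore the criterion of [14] for the state and input to be expressible through a free output and its backward shifts. We use only the rank condition.

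If $f_v$ has rank $n$, then $D_1=\mathbb R^n$, so systems with nondegenerate noise are backward flat. For $m<n$, in contrast, a generic polynomial map of any fixed degree at least two has $D_1=0$, and hence $D_n=0$. Indeed, $D_1=0$ follows from the nonvanishing of a polynomial in the coefficients, and $f(x,v)=x+(v,|v|^2,0,\dots,0)$ shows that this polynomial can be chosen nonzero.

## 4. Maximum probability reachability problem

We first show that backward flatness is sufficient. The cells are longest along $D_1$ and successively thinner in the directions added by $D_2,D_3,\dots$.

**Theorem 2.** *Suppose Assumption 1 holds and the system is backward flat. There are partitions $\mathcal P_k$, depending only on $f$, with the following properties.*

*(a) The maximum diameter of the cells meeting any given bounded set tends to zero.*

*(b) For all densities $\rho_\alpha$ and every task, $\underline V_{\mathcal P_k}\to V$ a.e.*

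*(c) If the task is terminating, then also $\overline V_{\mathcal P_k}\to V$ a.e.*

For the converse, fix one action. Write $\rho$ and $K$ for its density and kernel, and $\Pr_x$ for the law of (1) under this action, started at $x$ and never stopped. Let $Z$ be a bounded non-null Borel set, with uniform distribution $\mu$. Call $x\in Z$ *communicating* if for every non-null Borel $E\subseteq Z$ there is $t\ge1$ such that

$$\Pr\nolimits_x(X_1,\dots,X_t\in Z,\ X_t\in E)>0.$$

**Assumption 2.** Almost every point of $Z$ is communicating.

**Assumption 3.** We have $s>0$ on $Z$. For a.e. $x\in Z$ and every $c$, the set $\{v: f(x,v)\in Z,\ V(f(x,v))=c\}$ is null.

Neither assumption depends on the chosen action. Assumption 3 says that the noise affects the probability of success. Some such condition is needed, since both bounds are exact when $a=0$.

Given partitions $\mathcal P_k$, draw $X$ from $\mu$, and draw $X'$ from $\mu$ conditioned on the cell of $X$. We suppress the dependence of this pair on $k$. The sequence is *homogeneous* if

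$$E\sum_{C\in\mathcal P_k}\big|K(X,C\cap Z)-K(X',C\cap Z)\big|\longrightarrow0.\tag{4}$$

It is *fine* if there are Borel sets $N_k$ with $(\mu+\mu K)(N_k)\to0$ and

$$\max\{\operatorname{diam}(B\setminus N_k):B\in\mathcal P_k,\ B\cap Z\ne\emptyset\}\longrightarrow0.$$

The next lemma shows that convergence of one bound at one state already forces homogeneity.

**Lemma 3.** *Suppose Assumptions 1 and 3 hold, and that $\underline V_{\mathcal P_k}(x_0)$ or $\overline V_{\mathcal P_k}(x_0)$ tends to $V(x_0)$ at a communicating point $x_0$. Then the sequence is homogeneous in each of the following cases:*

*(i) the sequence is fine;*

*(ii) there is one action, $s=1$ on $Z$, and $Z$ is a union of cells of each $\mathcal P_k$.*

The central step is that homogeneity constrains the dynamics.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. If some homogeneous sequence of partitions has $X-X'\to0$ in probability, then the system is backward flat.*

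The proof follows two trajectories through the same cells. Without flatness, their initial separation transverse to $D_n$ can be recovered as a weighted average of their later separations. Communication bounds all these separations by a common scale. After $r$ steps, however, the noise has erased the initial position within the cell, so the average must be negligible at that scale.

**Theorem 5.** *Suppose Assumptions 1–3 hold and the system is not backward flat. For every communicating point $x_0$ there is $\varepsilon>0$ such that*

$$\underline V_{\mathcal P}(x_0)\le V(x_0)-\varepsilon\qquad\text{and}\qquad\overline V_{\mathcal P}(x_0)\ge V(x_0)+\varepsilon\tag{5}$$

*for every partition whose cells meeting $Z$ have diameter at most $\varepsilon$.*

For a suitable task, both Assumption 3 and the restriction on the cells can be removed. This gives the characterization.

**Theorem 6.** *Suppose Assumption 1 holds and some set $Z$ satisfies Assumption 2. The system is backward flat if and only if, for every terminating task,*

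$$\inf_{\mathcal P}\big(\overline V_{\mathcal P}(x)-\underline V_{\mathcal P}(x)\big)=0\quad\text{for a.e. }x,$$

*where the infimum is over all finite Borel partitions.*

## 5. Linear systems and mobile robots

Let $f(x,v)=Ax+Gv$, where $(A,G)$ is controllable and $G$ has full column rank. Then $D_j$ is the set of states that can be steered to zero in $j$ steps, so the system is backward flat. In the controller canonical coordinates of [18], $n-m$ coordinates of $f(x,v)$ are copies of coordinates of $x$. The others form a vector $A'x+G'v$ with $G'$ invertible. In these coordinates an ordinary grid gives first-order accuracy.

**Proposition 7.** *For such a system, let the $\rho_\alpha$ be Gaussian on $U=\mathbb R^m$. Consider a reach-avoid task in which $\mathcal T$ and the bounded set $S=\mathbb R^n\setminus(\mathcal T\cup\mathcal O)$ are unions of half-open cubes of the lattice $h\mathbb Z^n$, where $h\le1$. Let $\mathcal P$ consist of $\mathcal T$, $\mathcal O$ and the cubes in $S$. Then $\overline V_{\mathcal P}-\underline V_{\mathcal P}\le\kappa h$ everywhere, where $\kappa$ depends only on the system, the densities and a ball containing $S$.*

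Write $e(\theta)=(\cos\theta,\sin\theta)$. A unicycle with position $p$, heading $\theta$, noisy speed $u$ and noisy turning angle $\omega$ has dynamics

$$(p,\theta)\mapsto(p+u\,e(\theta),\ \theta+\omega).$$

Here $D_1$ is spanned by $(e(\theta),0)$. Since $e(\theta)$ and $e(\theta+\omega)$ are independent for a.e. $\omega$, we get $D_2=\mathbb R^3$. Theorem 2 therefore applies, with cells elongated in the direction of travel.

A robot with a fixed step length behaves differently.

**Theorem 8.** *Let $f(x,v)=x+e(v)$ on $\mathbb R^2$, with $U=(-\pi,\pi)$, and let $Z$ be the open unit disc.*

*(a) Assumption 1 holds, every nonzero point of $Z$ is communicating, and the system is not backward flat. For any actions, Assumption 3 holds whenever $s>0$ on $Z$ and $V$ is not constant on any non-null subset of $Z$.*

*(b) Let there be one action, with $v$ uniform. Consider the reach-avoid task with*

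$$\mathcal T=\{x\notin Z:x^{(1)}\ge0\},\qquad\mathcal O=\{x\notin Z:x^{(1)}<0\}.$$

*For every $x_0\in Z\setminus\{0\}$ there is $\varepsilon>0$ such that (5) holds for every finite Borel partition refining $\{Z,\mathcal T,\mathcal O\}$.*

## 6. Conclusions

For the systems considered here, whether BMDP reachability bounds can be made tight is decided by the derivatives of the dynamics. When the rank test succeeds, it also supplies suitable cells. When it fails, there are tasks for which no refinement scheme converges.

The negative results concern interval models on a partition of the state space. They do not cover abstractions with additional memory or overlapping cells, or the set-valued models of [9]. The constant in (5) comes from a compactness argument, and we do not obtain a numerical value for it. Estimating this constant, and finding the best convergence rates for nonlinear backward-flat systems, remain open.

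## Appendix A. Proofs

**Proof of Lemma 1.** We show by induction that $D_j=\ker H_j$ on an open conull set, where $H_j$ is analytic on $\mathbb R^n$ and has constant rank on that set. Take $H_0=I$. By (N1), changing $D_j$ on a null set changes $D_{j+1}$ only on a null set.

Let $L_j=H_j(f)f_v$, with maximal rank $l$. Let $N(x,v)\delta$ list the minors of order $l+1$ of $[\,L_j\mid H_j(f)f_x\delta\,]$ that use the last column, with $N=0$ if there are none. For a.e. $(x,v)$, inclusion (3) is equivalent to $N(x,v)\delta=0$. This expression is analytic in $v$, so it vanishes either identically or only on a null set. This proves the last assertion, and shows that for a.e. $x$

$$D_{j+1}(x)=\bigcap_{v\in U}\ker N(x,v).$$

Choose $x^*$ at which the intersection has least dimension, and finitely many $v_i$ that realize the intersection at $x^*$. Stack the matrices $N(x,v_i)$ to form $H_{j+1}(x)$. On an open conull set, its kernel has at most that least dimension. The kernel contains the intersection, so the two are equal there.

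Monotonicity of the $D_j$ follows by induction from (3). Once two consecutive terms agree, all later terms agree, so $D_n=D_{n+1}$.

Let $O$ be an open conull set on which these descriptions hold for all $j\le n+1$. Let $\Omega$ be the open conull set of $(x,v)$ at which $x,f(x,v)\in O$, the derivative $df$ is onto, and all $L_j$ with $j\le n$ have maximal rank. On $\Omega$, inclusion (3) holds for every $\delta\in D_{j+1}(x)$. A smooth local section $\xi$ of $D_{j+1}$ thus has the smooth lift

$$\tilde\xi=\big(\xi,\,-L_j^{+}H_j(f)f_x\xi\big),\qquad df\,\tilde\xi\in D_j,\tag{A.1}$$

where $L_j^+$ is the pseudoinverse. If $D_j$ is involutive, so is its preimage under the submersion $f$. The bracket of two lifts lies in this preimage and projects to the bracket of the original sections. That bracket satisfies (3) on $\Omega$, so it lies in $D_{j+1}$ a.e., and on $O$ by continuity. □

**Proof of Theorem 2.** Choose disjoint open cubes $Q_1,Q_2,\dots$ with conull union, each with closure in a Frobenius chart for the nested distributions. On each cube we have coordinates $z_1,\dots,z_n$ and levels $\ell(i)\in\{1,\dots,n\}$ such that

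$$D_j=\operatorname{span}\{\partial/\partial z_i:\ell(i)\le j\}.$$

Rescale each chart so that $|x-x'|\le|z(x)-z(x')|$ on its cube.

To form $\mathcal P_k$, divide $Q_1,\dots,Q_k$ by the grid with spacing $2^{-k\ell(i)}$ in coordinate $z_i$. Divide the rest of $[-k,k]^n$ into sets of diameter at most $2^{-k}$, and make the remainder one cell. This gives (a).

We claim that for a.e. $x$

$$\sigma_k(x):=\max_\alpha\Big(1-\sum_{C\in\mathcal Q}\underline F_{[x],C}(\alpha)\Big)\longrightarrow0.\tag{A.2}$$

Call $y\in Q_1\cup\dots\cup Q_k$ *$k$-central* if each $z_i(y)$ is at distance at least $k^{-2}2^{-k\ell(i)}$ from its grid. By the Borel–Cantelli lemma, a.e. point is $k$-central for all large $k$. By (N1), it suffices to consider $x$ in one of the cubes such that $a,b$ are continuous at $x$ and, for a.e. $v$, we have $(x,v)\in\Omega$ and $f(x,v)$ is eventually $k$-central.

Fix $\alpha$ and $\eta>0$. Choose a compact $U'\subset U$ with $\rho_\alpha(U')>1-\eta$, such that $(x,v)\in\Omega$ and $f(x,v)\in\bigcup_iQ_i$ for all $v\in U'$. Given $x'\in[x]$, start at $(x,v)$ and follow successively the lifts (A.1) of the fields $\partial/\partial z_i$, for times $z_i(x')-z_i(x)$. The endpoint has the form $(x',\psi_{x'}(v))$. For large $k$, the map $\psi_{x'}$ is a diffeomorphism from a fixed neighborhood of $U'$ onto its image. It tends to the identity in $C^1$, uniformly over $x'\in[x]$.

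Along the $i$th flow, $f$ stays in one cube and moves tangentially to $D_{\ell(i)-1}$. Its coordinates of level at least $\ell(i)$ are unchanged. Hence, for a constant $\kappa$ independent of $k$, $x'\in[x]$ and $v\in U'$,

$$\big|z_l(f(x',\psi_{x'}(v)))-z_l(f(x,v))\big|\le\kappa\sum_{i:\,\ell(i)>\ell(l)}|z_i(x')-z_i(x)|\le\kappa n\,2^{-k(\ell(l)+1)}.$$

For large $k$, the two successors therefore share a cell whenever $f(x,v)$ is $k$-central. Changing variables gives, for all $x'\in[x]$ and all cells $C$,

$$K_\alpha(x',C)\ge(1-\eta)\,\rho_\alpha\{v\in U':f(x,v)\in C\text{ and }f(x,v)\text{ is }k\text{-central}\}.$$

Take the infimum over $x'$ and sum over $C$. The sum has lower limit at least $(1-\eta)^2$. Since $a,b,s$ are continuous at $x$ and $\eta$ is arbitrary, (A.2) follows.

Two vectors in $\mathcal F_{[x]}(\alpha)$ have common mass at least $1-\sigma_k(x)$, and one such vector is $F_{x,\cdot}(\alpha)$. Thus

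$$|\underline{IVI}(W)-VI(W)|\le\sigma_k,\qquad|\overline{IVI}(W)-VI(W)|\le\sigma_k.\tag{A.3}$$

By (N1), $VI$ preserves bounded a.e. convergence. For fixed $t$, induction now shows that the $t$th iterates of both interval operators, started at $0$ or at $1$, converge a.e. to the corresponding iterates of $VI$. Monotonicity gives

$$\liminf_k\underline V_{\mathcal P_k}\ge VI^t(0),\qquad\limsup_k\overline V_{\mathcal P_k}\le VI^t(1)\qquad\text{a.e.}$$

Letting $t\to\infty$ and using (2) proves (b) and (c). □

In the remaining proofs, limits of random variables are in probability as $k\to\infty$. A limit *on* an event means a limit after multiplication by its indicator. Events whose probability tends to zero are called *negligible*. We use two elementary facts.

**(P1)** Suppose the laws of $Y,Y'$, restricted to a given event, are bounded by a finite measure independent of $k$. If $Y-Y'\to0$ on that event, then $g(Y)-g(Y')\to0$ on it for every fixed Borel map $g$. The converse holds if $g$ is injective on a set carrying the bounding measure. Indeed, by Lusin's theorem $g$ is uniformly continuous on compact sets of nearly full measure, and in the injective case so is its inverse.

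**(P2)** Call functions $g_k$ from $Z$ to finite-dimensional normed spaces *nearly constant* if $g_k(X)-g_k(X')\to0$. By Fubini's theorem, we can then choose a point $x_B$ in each cell so that $g_k(x)-g_k(x_{[x]})\to0$ in $\mu$-measure. Consequently, if $Y,Y'$ have fixed absolutely continuous laws, then $g_k(Y)-g_k(Y')\to0$ on the event that they lie in $Z$ and share a cell.

**Proof of Lemma 3.** Let $W_k$ be the converging bound and put $d_k=|W_k-V|$.

*Step 1: convergence spreads to $Z$.* For every $x$ there is an action with $d_k(x)\ge s(x)K_\alpha d_k(x)$. For the lower bound, take a maximizing action of the BMDP at $[x]$. For the upper bound, take a maximizing action in $V=VI(V)$ at $x$. If $\check K$ is the kernel formed from the positive function $\min_\alpha\rho_\alpha$, we obtain

$$d_k\ge s\check Kd_k.\tag{A.4}$$

Hence $d_k(x_0)\ge\int d_k\,d\lambda$, where $\lambda=\sum_{t\ge1}2^{-t}(s\check K)^t(x_0,\cdot)$. Since $x_0$ is communicating and $s>0$ on $Z$, we have $\mu\ll\lambda$. Therefore $d_k\to0$ in $\mu$-measure.

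*Step 2: the cost of intervals.* For the lower bound, let $\alpha$ be a maximizing action of the BMDP at $[X]$. For the upper bound, let $\alpha=\alpha^*(X)$, where $\alpha^*$ is a fixed Borel choice of maximizing actions for $V$. The event $\alpha^*(X)\ne\alpha^*(X')$ is negligible, by (P1) in case (i) and trivially in case (ii).

Put $p=F_{X,\cdot}(\alpha)$ and $p'=F_{X',\cdot}(\alpha)$. Let $c\in[0,1]$ be a median of $W_k$ for the weights $|p_C-p'_C|$, and set

$$J=\sum_{C\in\mathcal Q}|p_C-p'_C|\,|W_k(C)-c|\le2.$$

Choose $\tau_C\in[-1,1]$, equal to the sign of $W_k(C)-c$ when this is nonzero, such that $\sum_C\tau_C|p_C-p'_C|=0$. This is possible because $c$ is a median. The vectors

$$q^\pm_C=\tfrac12(p_C+p'_C)\pm\tfrac12\tau_C|p_C-p'_C|$$

lie coordinatewise between $p$ and $p'$, so they belong to $\mathcal F_{[X]}(\alpha)$. They satisfy $q^\pm\cdot W_k=\frac12(p+p')\cdot W_k\pm\frac12J$.

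For the lower bound, (2) gives

$$W_k(X)\le q^-\cdot W_k\le\tfrac12\big(V(X)+V(X')\big)-\tfrac12J.$$

For the upper bound, $q^+$ likewise gives $W_k(X)\ge\frac12(V(X)+V(X'))+\frac12J$ outside the negligible event above. In both cases $J\le d_k(X)+d_k(X')$ outside a negligible event, so $EJ\to0$.

*Step 3: coupling the successors.* Given $X,X'$, run one step of the task from each under $\alpha$, coupling the successors in $\mathcal Q$ maximally. Let $Y,Y'\in\mathbb R^n\cup\{\top,\bot\}$ be the actual successors, $v,v'$ the inputs, and $\mathcal D$ the event that the successors in $\mathcal Q$ differ. Then

$$E\big[1_{\mathcal D}\big(|W_k(Y)-c|+|W_k(Y')-c|\big)\big]=EJ\to0.\tag{A.5}$$

By Step 1 and (N1), $d_k(Y)\to0$ on $\{Y\in Z\}$. Thus, for every $\eta>0$,

$$\limsup_k\Pr(\mathcal D,\,Y\in Z)\le\int\max_\alpha\sup_{c}\rho_\alpha\{v:f(x,v)\in Z,\ |V(f(x,v))-c|<\eta\}\,d\mu(x).$$

A finite atomless measure on $\mathbb R$ has a uniformly continuous distribution function. By Assumption 3 and dominated convergence, the right side tends to zero with $\eta$. The same argument applies to $Y'$. So, outside a negligible event, $Y$ and $Y'$ share a cell whenever either lies in $Z$. This proves (4) in case (ii).

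*Step 4: changing the density.* In case (i), define

$$w=\frac{1_Z(Y)\rho(v)}{s(X)\rho_\alpha(v)},$$

with $w=0$ if the run stops, and define $w'$ likewise. Since $K(X,C\cap Z)=E[w1_C(Y)\mid X,X']$, the expression in (4) is at most $E[\,|w-w'|+1_{\mathcal D}(w+w')]$.

On the event that $Y$ or $Y'$ lies in $Z$, Step 3 and fineness give $(X,Y)-(X',Y')\to0$. Assumption 1(b) and (P1) then give $v-v'\to0$ and $w-w'\to0$. Off this event both weights vanish. The weights are uniformly integrable, because there are finitely many actions and each has a fixed integrable likelihood ratio. This proves (4). □

**Proof of Theorem 4.** Suppose that $d=n-\dim D_n>0$. Use the Frobenius theorem on disjoint open cubes with conull union to obtain a map $z$ into $\mathbb R^d$ that is a submersion on each cube, with $\ker dz=D_n$. Remove from $\Omega$ the pairs for which $x$ or $f(x,v)$ is outside the cubes. The set $\Omega$ remains open and conull.

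*Step 1: linearization.* For $(x,v)\in\Omega$, let $\Pi$ be the orthogonal projection of $\mathbb R^d$ whose kernel is $\operatorname{Im}(dz(f)f_v)$. Since $D_{n+1}=D_n$, the map $\Pi\,dz(f)f_x$ vanishes on $D_n(x)$. It therefore equals $\Lambda\,dz(x)$ for a $d\times d$ matrix $\Lambda=\Pi\Lambda$. By Lemma 1, for a.e. $x$ and every $u\ne0$,

$$\Lambda(x,v)u\ne0\quad\text{for a.e. }v.\tag{A.6}$$

It follows that, for a.e. $x$,

$$\gamma(x,c):=\sup_{|u|=1}\rho\{v:|\Lambda(x,v)u|<c\}\longrightarrow0\quad\text{as }c\downarrow0.\tag{A.7}$$

Otherwise, a convergent sequence of unit vectors and the reverse Fatou lemma would contradict (A.6).

The map $\Phi(x,v)=(z(x),z(f(x,v)))$ has constant rank on $\Omega$. The image of its derivative is $\{(u,u'):\Pi u'=\Lambda u\}$. By the constant rank theorem, its local image is a submanifold with this tangent space. Thus, for $(u,u')=\Phi(x',v')-\Phi(x,v)$,

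$$\Pi u'-\Lambda u=o(|u|+|u'|)\quad\text{as }(x',v')\to(x,v).\tag{A.8}$$

The error is relative to the separation in $z$, so cells that are long along $D_n$ cause no difficulty.

*Step 2: coupled trajectories.* Label a point of $Z$ by its cell, and give all other points one additional label. Start at $(X_0,X_0')=(X,X')$. At each step, conditionally on the joint past, draw $v_t,v_t'$ with marginal density $\rho$ so that the next labels are maximally coupled. Each trajectory separately is the chain with kernel $K$ and initial law $\mu$.

Let $\mathcal Z_t$ be the event $X_0,\dots,X_t\in Z$, and define $\mathcal Z'_t$ likewise. By (4), the maps $x\mapsto(K(x,C\cap Z))_C$ are nearly constant in the $\ell^1$ norm. By (P2) and induction, for fixed $t$ the labels agree through time $t$ on $\mathcal Z_t\cup\mathcal Z'_t$, outside a negligible event.

The identity is nearly constant, so $X_j-X'_j\to0$ on $\mathcal Z_t$ for $j\le t$. Assumption 1(b) and (P1) give $v_j-v'_j\to0$ there for $j<t$. Put $\Delta_j=z(X'_j)-z(X_j)$, and let $\Pi_j,\Lambda_j$ be evaluated at $(X_j,v_j)$. The law of $(X_j,v_j)$ is fixed and absolutely continuous, so (A.8) yields

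$$|\Pi_j\Delta_{j+1}-\Lambda_j\Delta_j|\le\epsilon_k\big(|\Delta_j|+|\Delta_{j+1}|\big)\quad\text{on }\mathcal Z_t,\text{ for }j<t,\tag{A.9}$$

with random variables $\epsilon_k\to0$.

*Step 3: a common scale.* The level sets of $z$ are null, so $\Delta_0\ne0$ almost surely. Choose $h_k>0$ with

$$\Pr(|\Delta_0|\le h_k)\ge\tfrac23,\qquad\Pr(|\Delta_0|\ge h_k)\ge\tfrac13.\tag{A.10}$$

We claim that, along a subsequence, there is a finite Borel function $R\ge1$, independent of $k$, such that

$$\Pr\big(|\Delta_0|>R(X_0)h_k\big)\to0.\tag{A.11}$$

By Fubini's theorem there are functions $\zeta_k$, constant on cells, for which the sets $E_k=\{x\in Z:|z(x)-\zeta_k(x)|\le h_k\}$ have $\mu(E_k)\ge2/3$. Pass to a subsequence along which $1_{E_k}$ has a weak-* limit $g$ in $L^\infty(\mu)$. The set $\Gamma=\{g>3/5\}$ is non-null. For $t\ge r$, put

$$\beta^t(x)=\Pr\nolimits_x(\mathcal Z_t,\ X_t\in\Gamma),\qquad\beta_k^t(x)=\Pr\nolimits_x(\mathcal Z_t,\ X_t\in\Gamma\cap E_k).$$

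By (N2), $\beta_k^t$ converges a.e. to a function that is at least $\frac35\beta^t$.

By Assumption 2 and (N1), from a.e. $x\in Z$ the chain can remain in $Z$ for $r$ steps, arrive at a communicating point, and then reach $\Gamma$. Hence $\beta^t(x)>0$ for some $t\ge r$. By (A.7), some $c\in\{1,\frac12,\frac13,\dots\}$ then satisfies

$$E_x\sum_{j<t}\gamma(X_j,c)\le\tfrac1{10}\beta^t(x).\tag{A.12}$$

These choices divide $Z$, up to a null set, into countably many Borel sets $Z_{t,c}$. Define $R=2(3/c)^t$ on $Z_{t,c}$. For (A.11) it suffices to show that each event

$$\mathcal B_k=\{X_0\in Z_{t,c},\ |\Delta_0|>2(3/c)^th_k\}$$

is negligible.

Let $\mathcal E=\mathcal Z_t\cap\{X_t\in\Gamma\cap E_k\}$, and define $\mathcal E'$ from the second trajectory. By Step 2 and (P1), both events are contained in $\mathcal Z_t\cap\{X_t\in\Gamma\}$ up to a negligible event. Condition on $(X_0,X_0')$, use inclusion–exclusion, and apply (P1) to the limit of $\beta^t_k$. This gives

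$$\begin{aligned}\Pr(\mathcal B_k\cap\mathcal E\cap\mathcal E')&\ge E\big[1_{\mathcal B_k}\big(\beta_k^t(X_0)+\beta_k^t(X'_0)-\beta^t(X_0)\big)\big]-o(1)\\&\ge\tfrac15E\big[1_{\mathcal B_k}\beta^t(X_0)\big]-o(1).\end{aligned}$$

On $\mathcal E\cap\mathcal E'$, outside a negligible event, the endpoints share a cell, so $|\Delta_t|\le2h_k$. We may also assume that $\epsilon_k\le c/2$. Then (A.9) shows that $|\Lambda_j\Delta_j|\ge c|\Delta_j|$ implies $|\Delta_{j+1}|\ge\frac c3|\Delta_j|$. If $\mathcal B_k$ also occurs, we must therefore have $|\Lambda_j\Delta_j|<c|\Delta_j|$ for some $j<t$.

The input $v_j$ is independent of the joint past, which determines $\Delta_j$. So (A.12) gives

$$\Pr(\mathcal B_k\cap\mathcal E\cap\mathcal E')\le\tfrac1{10}E\big[1_{\mathcal B_k}\beta^t(X_0)\big]+o(1).$$

The two estimates imply $E[1_{\mathcal B_k}\beta^t(X_0)]\to0$. Since $\beta^t$ is a fixed positive function on $Z_{t,c}$, the event $\mathcal B_k$ is negligible. This proves (A.11).

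*Step 4: averaging the position within a cell.* Call a sequence $\phi_k:Z\to\mathbb R^d$ an *offset with bound $R$* if $|\phi_k|\le R$ for all $k$ and $\phi_k-z/h_k$ is nearly constant. Here $R$ is any fixed finite positive Borel function.

An offset exists. By (A.11) and Fubini's theorem, there are functions $\zeta'_k$, constant on cells, with $\mu(|z-\zeta'_k|>Rh_k)\to0$. Take $\phi_k=(z-\zeta'_k)/h_k$ where this has norm at most $R$, and zero elsewhere.

We now construct a new offset from any given one. For a.e. $x\in Z$ we have $K(x,Z)>0$, so there is a least integer $l(x)$ for which

$$U_x=\{v:f(x,v)\in Z,\ |\Lambda(x,v)|+R(f(x,v))\le l(x)\}$$

is non-null. By (A.6), the matrix $\Sigma(x)=\int_{U_x}\Lambda^{\mathsf T}\Lambda\,\rho\,dv$ is positive definite. Set

$$M(x,v)=1_{U_x}(v)\,\Sigma(x)^{-1}\Lambda(x,v)^{\mathsf T},\qquad R^+(x)=|\Sigma(x)^{-1}|\,l(x)^2,$$

with $M=0$ and $R^+=1$ on the exceptional null set. These functions do not depend on $k$, and for a.e. $x$ they satisfy

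$$M\Pi=M,\qquad\int M\Lambda\,\rho\,dv=I,\qquad|M|\big(|\Lambda|+R(f)\big)\le R^+(x).\tag{A.13}$$

Extend $\phi_k$ and $R$ by zero outside $Z$, and define

$$\phi_k^+(x)=\int M(x,v)\,\phi_k(f(x,v))\,\rho(v)\,dv.$$

Then $|\phi_k^+|\le R^+$. Moreover, $\phi_k^+(X'_0)-\phi_k^+(X_0)-\Delta_0/h_k$ is the conditional expectation, given $(X_0,X'_0)$, of

$$\Xi_k=M(X'_0,v'_0)\phi_k(X'_1)-M(X_0,v_0)\phi_k(X_1)-M(X_0,v_0)\Lambda_0\Delta_0/h_k.$$

This variable vanishes outside $\mathcal Z_1\cup\mathcal Z'_1$. On that event, (P1) and (P2) give

$$M(X'_0,v'_0)-M(X_0,v_0)\to0,\qquad\phi_k(X'_1)-\phi_k(X_1)-\Delta_1/h_k\to0.$$

Since $|\phi_k|\le R$, the variables $\phi_k(X_1')$, $\Delta_0/h_k$ and $\Delta_1/h_k$ are tight there. Equations (A.9) and (A.13) now give $\Xi_k\to0$. Also

$$|\Xi_k|\le R^+(X'_0)+R^+(X_0)\big(1+|\Delta_0|/h_k\big).$$

The right side is tight and is determined by $(X_0,X'_0)$. Restricting to the events on which it is below a large constant shows that $E[\Xi_k\mid X_0,X'_0]\to0$. Hence $\phi_k^+$ is an offset with bound $R^+$.

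*Step 5: the contradiction.* Apply Step 4 a total of $r$ times, obtaining weights $M_1,\dots,M_r$ and an offset

$$\phi_k^*(x)=E_x\big[M_r(X_0,v_0)\cdots M_1(X_{r-1},v_{r-1})\,\phi_k(X_r)\big].$$

By (A.13), the norm of the product of weights, multiplied by $R(X_r)$, is bounded by a finite function of $x$. By (N2), for a.e. $x$ the vector $\phi_k^*(x)$ is therefore the integral of $\phi_k/R$ against an integrable matrix function on $Z$ that does not depend on $k$.

The functions $\phi_k/R$ are bounded by one, so a subsequence converges weak-*. Along it, $\phi_k^*$ converges a.e. to a fixed Borel function, and (P1) gives $\phi_k^*(X')-\phi_k^*(X)\to0$. Since $\phi_k^*$ is an offset, $\Delta_0/h_k\to0$. This contradicts (A.10). □

**Proof of Theorem 5.** If the assertion fails for every $\varepsilon=1/k$, there is a fine sequence of partitions along which one of the two bounds converges at $x_0$. By Lemma 3 it is homogeneous. Fineness gives $X-X'\to0$, so Theorem 4 implies backward flatness, a contradiction. □

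**Proof of Theorem 6.** Sufficiency is Theorem 2. For necessity, take an injective Borel function $g:\mathbb R^n\to[\frac13,\frac23]$ that is continuous a.e. One is obtained by mapping $\mathbb R^n$ homeomorphically to $(0,1)^n$, interleaving decimal digits, and rescaling. Define

$$s=\tfrac13,\qquad a=g-\tfrac13\max_\alpha K_\alpha g,\qquad b=\tfrac23-a.$$

Both $a$ and $b$ are nonnegative. They are continuous a.e. by (N1) and dominated convergence. The operator $VI$ is a contraction with fixed point $g$, so the task is terminating and $V=g$. Assumption 3 follows from injectivity and Assumption 1(b).

Suppose $\underline V_{\mathcal P_k}(x_0)\to V(x_0)$ at a communicating point. Step 1 of the proof of Lemma 3 gives $\int d_k\,d\mu\to0$. Integrating (A.4) shows that $d_k\to0$ also in $\mu K$-measure.

Given $\eta>0$, choose a compact set $\Gamma$ on which $g$ is continuous and whose complement has $(\mu+\mu K)$-measure below $\eta$. There is $\eta'>0$ such that $|g(y)-g(y')|<2\eta'$ implies $|y-y'|<\eta$ on $\Gamma$. After removal of $\Gamma^c\cup\{d_k\ge\eta'\}$, every cell has diameter at most $\eta$. Letting $\eta$ decrease slowly with $k$ shows that the sequence is fine. Lemma 3 and Theorem 4 now imply backward flatness. □

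**Proof of Proposition 7.** For $x$ in a cube $B\subseteq S$, the copied coordinates of $f(x,v)$ lie in a single lattice cube of $\mathbb R^{n-m}$. Hence there is a partition $(C_B)_{C\in\mathcal P}$ of $\mathbb R^m$, independent of $x\in B$, with

$$F_{x,C}(\alpha)=\int_{C_B}\tilde\rho_\alpha(y-A'x)\,dy,$$

where $\tilde\rho_\alpha$ is the Gaussian density of $G'v$. By the mean value theorem and the decay of its gradient,

$$\sum_C\underline F_{B,C}(\alpha)\ge\int\inf_{x\in B}\tilde\rho_\alpha(y-A'x)\,dy\ge1-\kappa_1h.$$

Since $S$ is bounded, every step leaves it with probability at least some $\eta>0$. Let $\epsilon$ be the supremum error of either bound. The error vanishes outside $S$, so the argument for (A.3) gives $\epsilon\le\kappa_1h+(1-\eta)\epsilon$. Take $\kappa=2\kappa_1/\eta$. □

**Proof of Theorem 8.** (a) Assumption 1 holds with $r=2$. No nonzero vector is parallel to $e'(v)$ for a.e. $v$, so $D_1=D_2=0$.

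Call distinct points $x,y\in Z\setminus\{0\}$ *adjacent* if some point of $Z$ is at distance one from both. The unit circles about $x$ and $y$ meet transversally. Hence adjacency is an open symmetric relation, and the density of two-step transitions within $Z$ is positive at adjacent pairs.

Every $x\ne0$ in $Z$ has an adjacent point: choose $w\in Z$ with $|w-x|=1$, and move $x$ slightly along the unit circle about $w$. The classes of the equivalence relation generated by adjacency are therefore open. The punctured disc is connected, so there is one class. Thus every nonzero $y\in Z$ has a neighborhood on which some multistep density from $x$, along paths in $Z$, is positive. This shows that $x$ is communicating.

The map $(x,v,v')\mapsto(x+e(v),x+e(v'))$ has Jacobian $\pm\sin(v-v')$. So two conditionally independent successors of a point drawn from $\mu$ have a joint density. If the level sets of $V$ in $Z$ are null, the probability that both successors lie in $Z$ and have the same value is zero. This gives Assumption 3.

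(b) We first verify Assumption 3. Every horizontal line meets $\mathcal O$, $Z$ (if at all) and $\mathcal T$ in this order. Induction on $VI^t(0)$ shows that $V$ is nondecreasing in $x^{(1)}$. Also $0<V<1$ on $Z$, because both $\mathcal T$ and $\mathcal O$ can be reached within two steps with positive probability.

For nonzero $x\in Z$, the directions that stay in $Z$ form an arc centered on the direction of $-x$, with half-width $\arccos(|x|/2)$. For $x=0$ there are none. So two distinct points of $Z$, given the same input, have positive probability that exactly one successor lies in $Z$. For points on the same horizontal line, monotonicity is strict on this event. Hence $V$ is strictly increasing in $x^{(1)}$ on $Z$, its level sets there are null, and (a) applies.

Suppose the assertion fails, so that one bound converges at $x_0$ along some sequence $\mathcal P_k$. By Lemma 3(ii), the sequence is homogeneous. In the coupling from that proof, $Y$ and $Y'$ lie in the same one of $Z,\mathcal T,\mathcal O$ outside a negligible event. This follows from Step 3 and (A.5), since $W_k=1$ on $\mathcal T$ and $W_k=0$ on $\mathcal O$. Therefore $K(\cdot,Z)$, $K(\cdot,\mathcal T)$ and $K(\cdot,\mathcal O)$ are nearly constant. As $K(x,Z)=\pi^{-1}\arccos(|x|/2)$ for $x\neq0$, the function $|x|$ is nearly constant.

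For $x\ne0$, the polar angle of an exiting successor is distributed symmetrically about that of $x$. Its density is positive on an arc of half-width $\arccos(|x|/2)<\pi/2$ and zero elsewhere. Consequently $K(x,\mathcal T)-K(x,\mathcal O)$ has the sign of $x^{(1)}$. By (P1) this sign is nearly constant. By (P2), the first coordinates of $Y$ and $Y'$ then have the same sign outside a negligible event. It follows that

$$K(x,\{y:y^{(1)}\ge0\})=1-\pi^{-1}\arccos x^{(1)}$$

is nearly constant. Hence so are $x^{(1)}$ and $|x^{(2)}|$.

Split every cell along the horizontal axis, and let $X,X'$ now be the pair associated with the refined partitions. By (P2), $X-X'\to0$. They still share a cell of $\mathcal P_k$. By homogeneity and (P2), we can couple their successors $Y,Y'$ to share a cell of $\mathcal P_k$ whenever either lies in $Z$, outside a negligible event. On that event, (P2) gives $Y^{(1)}-Y'^{(1)}\to0$ and $|Y|-|Y'|\to0$.

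Both transitions satisfy $2X\cdot Y=|X|^2+|Y|^2-1$. Subtracting the two identities gives $X^{(2)}(Y^{(2)}-Y'^{(2)})\to0$, and hence $Y-Y'\to0$ on the same event. By (P1), the successors then share a refined cell outside a negligible event. The refined sequence is thus homogeneous, and Theorem 4 contradicts (a). □

## References

[1] R. Givan, S. Leach, T. Dean, Bounded-parameter Markov decision processes, Artificial Intelligence 122 (2000) 71–109.

[2] T. Dean, R. Givan, S. Leach, Model reduction techniques for computing approximately optimal solutions for Markov decision processes, in: Proc. UAI, 1997.

[3] D. Wu, X. Koutsoukos, Reachability analysis of uncertain systems using bounded-parameter Markov decision processes, Artificial Intelligence 172 (2008) 945–954.

[4] D. Wu, X. Koutsoukos, Probabilistic verification of bounded-parameter Markov decision processes, in: Proc. MDAI, LNAI 3885, Springer, 2006, pp. 283–294.

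[5] M. Lahijanian, S.B. Andersson, C. Belta, Formal verification and synthesis for discrete-time stochastic systems, IEEE Transactions on Automatic Control 60 (8) (2015).

[6] J. Skovbekk, L. Laurenti, E. Frew, M. Lahijanian, Formal abstraction of general stochastic systems via noise partitioning, arXiv:2309.10702, 2023.

[7] A. Abate, J.-P. Katoen, J. Lygeros, M. Prandini, Approximate model checking of stochastic hybrid systems, European Journal of Control 16 (6) (2010).

[8] S. Esmaeil Zadeh Soudjani, A. Abate, Probabilistic reach-avoid computation for partially degenerate stochastic processes, IEEE Transactions on Automatic Control 59 (2) (2014).

[9] I. Gracia, M. Lahijanian, On the optimality of uncertain MDP abstractions, arXiv:2604.13377, 2026.

[10] I. Gracia, M. Lahijanian, Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction, arXiv:2612.20254, 2026.

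[11] P. Tabuada, G.J. Pappas, Linear time logic control of discrete-time linear systems, IEEE Transactions on Automatic Control 51 (12) (2006).

[12] P. Tabuada, Flatness and finite bisimulations in discrete time, in: Proc. MTNS, 2004.

[13] B. Kolar, J. Diwold, M. Schöberl, Necessary and sufficient conditions for difference flatness, arXiv:1909.02868, 2019.

[14] J. Schrotshamer, B. Kolar, M. Schöberl, Testing backward-flatness of nonlinear discrete-time systems, arXiv:2602.08385, 2026.

[15] A geometric characterization of backward-flat nonlinear discrete-time systems, arXiv:2612.13286, 2026.

[16] S. Banerjee, W.S. Kendall, Coupling the Kolmogorov diffusion: maximality and efficiency considerations, Advances in Applied Probability 48 (A) (2016).

[17] D.P. Bertsekas, S.E. Shreve, Stochastic Optimal Control: The Discrete Time Case, Academic Press, 1978.

[18] D.G. Luenberger, Canonical forms for linear multivariable systems, IEEE Transactions on Automatic Control 12 (3) (1967).
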